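# The logarithmic time of uniform null controllability for planar transport-diffusion equations with a hyperbolic boundary cycle

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the cost of null controllability of a transport-diffusion equation with diffusivity $\varepsilon\to0$ in a smooth, bounded, simply connected planar domain, under Neumann or Dirichlet conditions. The velocity is smooth and autonomous, the boundary is one of its hyperbolic periodic orbits, and every other backward trajectory enters the interior control region. The flushing condition then fails, and Et-tahri, Bárcena-Petisco, Boutaayamou and Maniar left the behavior of the cost open. First, we prove that the cost stays bounded in time $\varsigma\log(1/\varepsilon)$ for every $\varsigma>T_*$. The constant $T_*$ is computed from the speed, the normal stretching and the shear of the flow along the boundary. Second, when this shear does not change sign, we prove that $T_*$ is the exact threshold: for $\varsigma<T_*$ the cost grows faster than any power of $1/\varepsilon$. When the shear vanishes, we also determine the order of the logarithm of the cost below the threshold.

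## 1 Introduction and main results

A weakly diffusing quantity can be controlled at bounded cost when the flow carries every particle through the control region in bounded time. An impermeable wall prevents this, since particles on the wall never leave it. This paper determines how long one must then wait, for planar flows whose wall is a hyperbolic cycle.

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth connected boundary $\Gamma$ and outward unit normal $\mathbf n$. Let $\omega\subset\subset\Omega$ be open and nonempty, and put $\omega_T=(0,T)\times\omega$. For $\mathfrak B\in C^\infty(\overline\Omega;\mathbb R^2)$ we consider

$$\partial_ty-\varepsilon\Delta y+\mathfrak B(x)\cdot\nabla y=u\mathbf 1_\omega\quad\text{in }(0,T)\times\Omega,\qquad y(0)=y_0,\tag{1.1}$$

with either $\partial_{\mathbf n}y=0$ or $y=0$ on $\Gamma$. All our results hold for both conditions.

Set $b=-\mathfrak B$ and let $\Phi_t$ be its flow, which describes the backward trajectories of $\mathfrak B$. We assume throughout:

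- **(H1)** $b\cdot\mathbf n=0$ and $b\ne0$ on $\Gamma$. Thus $\Gamma$ is a periodic orbit. We denote its period by $P$, and the time average of a function $F$ along it by $\langle F\rangle$.
- **(H2)** $\lambda:=\langle\nabla\cdot b\rangle>0$.
- **(H3)** For every $x\in\Omega$ there is $t\ge0$ with $\Phi_t(x)\in\omega$.

After reversing time, the adjoint system is

$$\partial_t\varphi+\nabla\cdot(b\varphi)=\varepsilon\Delta\varphi,\qquad\varphi(0)\in L^2(\Omega),\tag{1.2}$$

with the same boundary condition as (1.1).

**Definition 1.1.** The cost of null controllability is

$$\mathcal K(\varepsilon,T)=\sup\left\{\frac{\|\varphi(T)\|_{L^2(\Omega)}}{\|\varphi\|_{L^2(\omega_T)}}:\ \varphi\ne0\text{ solves }(1.2)\right\}.$$

By duality, this is the least constant such that every $y_0$ can be driven to $y(T)=0$ with $\|u\|_{L^2(\omega_T)}\le\mathcal K\|y_0\|_{L^2(\Omega)}$. In particular, it is nonincreasing in $T$.

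**Notations.**

- (N1) $L=\log(1/\varepsilon)$, $d(x)=\operatorname{dist}(x,\Gamma)$ and $D=\partial_t+b\cdot\nabla$.
- (N2) $\Sigma=\nabla b+(\nabla b)^{\mathsf T}$. On $\Gamma$ we set $\nu=-\mathbf n$, $m=1/|b|$ and $\mathbf e=mb$. The *normal stretching* is $\ell=\frac12\Sigma(\nu,\nu)$, and the *shear* is $\kappa=\Sigma(\mathbf e,\nu)$.
- (N3) $R$ is the unique solution on $\Gamma$ of $DR+\ell R=|\kappa|m$ (see Section 2), and
$$\mathfrak s=\frac{\langle R^2\rangle}{\langle m^2\rangle},\qquad T_*=\frac{2+\mathfrak s}{2\lambda}.$$

Our first result recovers uniform controllability after a logarithmic time.

**Theorem 1.2.** *Assume (H1)–(H3).*

1. *If $\varsigma>T_*$, then $\limsup_{\varepsilon\to0}\mathcal K(\varepsilon,\varsigma L)<\infty$.*
2. *If $0<\varsigma\le T_*$ and $\delta>0$, then $\mathcal K(\varepsilon,\varsigma L)\le\exp(\varepsilon^{-1+\varsigma/T_*-\delta})$ for small $\varepsilon$.*

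The second result gives lower bounds.

**Theorem 1.3.** *Assume (H1)–(H3).*

1. *If $0<\varsigma<1/\lambda$ and $\delta>0$, then $\mathcal K(\varepsilon,\varsigma L)\ge\exp(\varepsilon^{-1+\lambda\varsigma+\delta})$ for small $\varepsilon$.*
2. *Suppose that $\kappa\ge0$ on $\Gamma$ or $\kappa\le0$ on $\Gamma$. If $0<\varsigma<T_*$, then $\varepsilon^n\mathcal K(\varepsilon,\varsigma L)\to\infty$ for every $n$.*

The time of uniform controllability is therefore always of order $\log(1/\varepsilon)$. When the shear keeps its sign, the threshold is exactly $T_*$, whatever the boundary condition and the region $\omega\subset\subset\Omega$ satisfying (H3). When $\kappa\equiv0$, the two theorems also give

$$\log\mathcal K(\varepsilon,\varsigma L)=\varepsilon^{-1+\lambda\varsigma+o(1)},\qquad0<\varsigma<1/\lambda .$$

**Example 1.4.** Let $\Omega$ be the unit disc, $0\in\omega$, and
$$b(x)=(|x|^2-1)x+\varpi(|x|^2)x^\perp,$$
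where $\varpi$ is smooth and $\varpi(1)\ne0$. Then $\lambda=2$ and $\kappa=\pm2\varpi'(1)$, so the exact threshold is
$$T_*=\tfrac12+\tfrac14\varpi'(1)^2 .$$
The open problem in the introduction of [6] is posed for $\varpi\equiv-1$. (We orient the field so that backward trajectories tend to the origin, as described there.) For that field the time is $\frac12\log(1/\varepsilon)$.

**Remark 1.5.** A particle at the diffusive distance $\sqrt\varepsilon$ from $\Gamma$ reaches $\omega$ in time $L/(2\lambda)+O(1)$. It is suggested in [6] that the control time may be the time needed to reach $\omega$, up to a factor. For shear of one sign, that factor is here $2+\mathfrak s$. In Example 1.4 it can be made arbitrarily large without changing the radial motion.

The formula has the following interpretation. The flow needs a time $L/(2\lambda)$ to stretch normal oscillations from wavelength $\varepsilon$ to wavelength $\sqrt\varepsilon$. A wave with time frequency $k/\sqrt\varepsilon$, $k$ large, can then remain at the wall and decay at rate $k^2\langle m^2\rangle$. On its way to $\omega$ it is tilted by the shear and decays at rate $k^2\langle m^2+R^2\rangle$. It takes a further time $(1+\mathfrak s)L/(2\lambda)$ to become as small as its observation.

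The vanishing viscosity problem goes back to Coron and Guerrero [4]. Guerrero and Lebeau [9] proved, for Dirichlet conditions, that the cost is bounded in large time under the flushing condition, and that it grows exponentially in fixed time when an interior trajectory avoids $\overline\omega$. Neumann and Robin conditions were treated in [1, 5, 6], where the uniform bounds concern gradient fields. Laurent and Léautaud [11, 12] estimated the minimal time for gradient flows and showed that no universal multiple of the flushing time bounds it. For constant speed in one dimension, after estimates including [8, 13], Koike and Laheurte [10] found the exact times. For inflow control their factor is $2$, as in our shear-free case. These works concern fixed control times. Logarithmic losses caused by hyperbolic trapping are known for the Schrödinger equation [3].

The scheme of [6, 9] offsets an observability constant $e^{C/\varepsilon}$ by a dissipation rate $c/\varepsilon$. Here the dissipation rate is only of order one, so that scheme would require a time of order $1/\varepsilon$. We use instead Carleman weights that depend on the time frequency. Gaussian localization in time frequency comes from unique continuation theory [16, 17], and we implement it with Martinez's weighted identity for the FBI transform [14]. We also use logarithmic convexity in the spirit of [2], and the pair of weights of [7]. The sharp lower bound rests on a finite-range form of the one-sided Hardy uncertainty principle (see [15]), which we prove where it is needed.

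Section 2 describes the flow, and Section 3 gives first estimates for the adjoint system. Section 4 contains the Carleman estimates, the dissipation results and the analysis of a boundary layer. Section 5 concludes. Appendices A and B prove Theorems 1.2 and 1.3, and Appendix C constructs the main Carleman weight.

## 2 Some preliminary results on the flow

Constants $c,C>0$ are independent of $\varepsilon$, which is always chosen small last. A *collar* is a set $\{d\le d_0\}$ with $d_0>0$ small and independent of $\varepsilon$. Functions on $\Gamma$ are extended to $\overline\Omega$ by a fixed linear procedure that preserves smoothness and positivity and makes them constant along normals near $\Gamma$.

Fix $x_0\in\Gamma$. Define $\vartheta\in\mathbb R/P\mathbb Z$ by $\vartheta(\Phi_t(x_0))=t$, and take it constant along normals in a collar. Then

$$Dd=\ell d+O(d^2),\qquad D\vartheta=1+\kappa m\,d+O(d^2).\tag{2.1}$$

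For the second formula, note that on $\Gamma$ we have $\nabla\vartheta=m\mathbf e$ and $\nabla^2\vartheta(b,\nu)=-\nabla\vartheta\cdot\partial_b\nu=m\,\nu\cdot\partial_{\mathbf e}b$. On $\Gamma$ we also have

$$\Sigma(\mathbf e,\mathbf e)=-2Dm/m,\qquad\nabla\cdot b=\ell-Dm/m,\qquad\langle\ell\rangle=\lambda.\tag{2.2}$$

For $F$ on $\Gamma$, let $F^\sharp$ be the solution of $DF^\sharp=F-\langle F\rangle$ with mean zero. If $\langle g\rangle>0$, variation of constants shows that each equation $(g\pm D)X=F$ has a unique solution on $\Gamma$. This solution is positive if $F$ is positive, and depends continuously on $F$ in the uniform norm. In particular $R$ is well defined.

**Lemma 2.1.** *Let $g\in C^\infty(\Gamma)$ with $\langle g\rangle>0$. Let $p>0$ solve $gp-Dp=1$, and put $Q=1/(\langle g\rangle p)$. Then on $\Gamma$*
$$\langle Q\rangle=1,\qquad(D+g)Q=\langle g\rangle Q^2.$$
*The function $s=t+Q^\sharp$ satisfies $Ds=Q+O(d)$. There is a smooth function $\rho$ on $\overline\Omega$, comparable to $d$, with $D\rho=\lambda(Q+O(d))\rho$. If $g=2\ell$, one can take $\rho=d\sqrt Q$ near $\Gamma$.*

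*Proof.* The first two identities follow from $1/p=g-D\log p$. Near $\Gamma$ take $\rho=d\exp((\lambda Q-\ell)^\sharp)$ and use (2.1). If $g=2\ell$, then $D\log\sqrt Q=\lambda Q-\ell$. ∎

The remainders $O(d)$ are smooth functions vanishing on $\Gamma$, so they remain $O(d)$ after applying $D$. We write $Q_0,s_0,\rho_0$ for the functions associated with $g=2\ell$. We write $\rho_*$ for the function $\rho$ associated with $g=1$, so that $D\rho_*=(\lambda+O(d))\rho_*$.

**Lemma 2.2.** *There are a nonempty open set $\omega_0\subset\subset\omega$ and $G\in C^\infty(\Omega)$ such that $G\le0$, $G\to-\infty$ at $\Gamma$, and $DG=1$ outside $\omega_0$.*

*Proof.* Near $\Gamma$, let $-G$ be the time needed to reach a fixed small level curve of $\rho_*$. Extend $G$ smoothly to $\Omega$, so that $1-DG\in C_c^\infty(\Omega)$. By (H3) and a partition of unity, this function is a finite sum of functions $F\in C_c^\infty(\Omega)$ with $\Phi_{t_F}(\operatorname{supp}F)\subset\omega$ for some $t_F\ge0$. Since
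$$D\int_0^{t_F}F\circ\Phi_{-t}\,dt=F-F\circ\Phi_{-t_F},$$
adding these integrals to $G$ makes $1-DG$ compactly supported in $\omega$. Finally, subtract a constant. ∎

## 3 First estimates for the adjoint system

### 3.1 Energy estimates

**Lemma 3.1.** *For $0\le t\le t'\le T$, solutions of (1.2) satisfy*
$$\|\varphi(t')\|_{L^2(\Omega)}\le C\big(\|\varphi(t)\|_{L^2(\Omega)}+\|\varphi\|_{L^2((t,t')\times\omega)}\big),\tag{3.1}$$
$$\varepsilon\int_0^T\!\!\int_{\omega_0}\min(t,T-t,1)^2|\nabla\varphi|^2\le C\|\varphi\|^2_{L^2(\omega_T)},\tag{3.2}$$
*with $C$ independent of $T$.*

*Proof.* If $\partial_{\mathbf n}W=0$, then
$$\frac d{dt}\int W|\varphi|^2+2\varepsilon\int W|\nabla\varphi|^2=\int(DW-W\nabla\cdot b+\varepsilon\Delta W)|\varphi|^2 .$$
A space-time cutoff $W$ gives (3.2). For (3.1) take $W=\exp((\nabla\cdot b)^\sharp+\Xi(G))$. Here $\Xi$ is nonincreasing, vanishes near $-\infty$, and has $\Xi'(G)$ sufficiently negative outside a thin collar. Then $DW-W\nabla\cdot b\le-\lambda W/2$ outside $\omega_0$. ∎

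### 3.2 A weighted inequality

Let $q(x)$ be real and smooth, and put
$$\mathcal P=\varepsilon\big(D+\tfrac12\nabla\cdot b\big)+q-\varepsilon^2\Delta .$$
Equation (1.2) corresponds to $q=\frac\varepsilon2\nabla\cdot b$. For a real weight $\psi(t,x)$ set
$$v=b+2\nabla\psi,\qquad D_v=\partial_t+v\cdot\nabla,\qquad V=D\psi+|\nabla\psi|^2-q .$$
Then $e^{\psi/\varepsilon}\mathcal Pe^{-\psi/\varepsilon}=S+\varepsilon Z$, where $S=-\varepsilon^2\Delta-V$ and $Z=D_v+\frac12\nabla\cdot v$.

For a real symmetric matrix $A$ we write $A(\zeta)=\sum A_{ij}\zeta_i\bar\zeta_j$. Given smooth real functions $p(x)>0$ and $f(t,x)$, define a quadratic form in $(w,\zeta)\in\mathbb C\times\mathbb C^2$ by

$$\begin{aligned}\mathcal Q={}&p\,(\Sigma+4\nabla^2\psi)(\zeta)+p\,(D_vV)|w|^2-(f+D_vp)\big(|\zeta|^2-V|w|^2\big)\\&+\tfrac\varepsilon2(D_vf)|w|^2+\varepsilon\operatorname{Re}\big(i\bar w\,(p\nabla(\nabla\cdot v)-\nabla f)\cdot\zeta\big).\end{aligned}$$

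We shall use the expansion

$$D_vV=D^2\psi+2D|\nabla\psi|^2+\Sigma(\nabla\psi)+4\nabla^2\psi(\nabla\psi)-D_vq.\tag{3.3}$$

**Lemma 3.2.** *Let $w\in C_c^\infty(\mathbb R;H^2(\Omega))$ be such that $e^{-\psi/\varepsilon}w$ satisfies the boundary condition. Put $\zeta=-i\varepsilon\nabla w$ and $F=(S+\varepsilon Z)w$. Then*
$$\iint\mathcal Q+\mathcal B+\frac\varepsilon2\iint p|Zw|^2\le\iint\Big(\frac p\varepsilon|F|^2+|fFw|+\frac{2\varepsilon|\nabla p|^2}p|\zeta|^2\Big),\tag{3.4}$$
*where*
$$\mathcal B=\int\!\!\int_\Gamma p\Big((v\cdot\mathbf n)(|\zeta|^2-V|w|^2)-2\varepsilon^2\operatorname{Re}(\partial_{\mathbf n}w\,\overline{Zw})\Big).$$
*If $\partial_{\mathbf n}\psi=0$, then $\mathcal B=0$.*

*Proof.* We have $\partial_iZw=Z\partial_iw+\partial_iv\cdot\nabla w+\frac12\partial_i(\nabla\cdot v)w$. Integration by parts therefore gives
$$\begin{aligned}2\operatorname{Re}\iint p\,Sw\,\overline{Zw}={}&\iint\Big(p(\Sigma+4\nabla^2\psi)(\zeta)-(D_vp)|\zeta|^2+D_v(pV)|w|^2\Big)\\&+\varepsilon^2\operatorname{Re}\iint\big(p\bar w\nabla(\nabla\cdot v)+2\overline{Zw}\,\nabla p\big)\cdot\nabla w+\mathcal B .\end{aligned}$$
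The left side is at most $\iint p(\varepsilon^{-1}|F|^2-\varepsilon|Zw|^2)$. Similarly,
$$\operatorname{Re}\iint fF\bar w=\iint\Big(f(|\zeta|^2-V|w|^2)-\tfrac\varepsilon2(D_vf)|w|^2+\varepsilon^2\operatorname{Re}(\bar w\nabla f\cdot\nabla w)\Big).$$
Here the boundary terms cancel, because $w=0$ or $\varepsilon\partial_{\mathbf n}w=\frac12(v\cdot\mathbf n)w$. Subtract the two identities and apply Young's inequality to the term containing $\nabla p$.

If $\partial_{\mathbf n}\psi=0$, then $v$ is tangent to $\Gamma$, and either $\partial_{\mathbf n}w$ or $Zw$ vanishes there. ∎

### 3.3 An observability inequality with exponential constant

The next estimate is proved in [9] for Dirichlet conditions, and [6] points out that the method applies to tangent fields under Neumann conditions. We include the proof.

**Proposition 3.3.** *Solutions of (1.2) satisfy $\|\varphi(1)\|_{L^2(\Omega)}\le e^{C/\varepsilon}\|\varphi\|_{L^2(\omega_1)}$.*

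*Proof.* Let $H\ge0$ be the Green function of $\Omega$ with pole in $\omega_0$, smoothed near the pole. By the Riemann mapping theorem and Hopf's lemma, $\nabla H\neq0$ on $\overline\Omega\setminus\omega_0$. For large constants $K$ and $M$, put
$$\varpi=\frac M{t(1-t)},\qquad\varpi_\pm=\varpi e^{\pm KH},\qquad\psi_\pm=\varpi_\pm-(1+e^{K\max H})\varpi .$$
Apply (3.4) to $w_\pm=e^{\psi_\pm/\varepsilon}\varphi$, with $p=1$, $f=-K^{3/2}\varpi_\pm$ and $F=0$.

On $\Gamma$ we have $H=\Delta H=0$. Hence the two weights agree there, their Laplacians agree, and their normal derivatives are opposite. In the Neumann case, $v\cdot\mathbf n$ and $\partial_{\mathbf n}w$ change sign with $\pm$, while $w$, $|\zeta|$, $V$ and $Zw$ do not. In the Dirichlet case, $\mathcal B_\pm=-\varepsilon^2\iint(v_\pm\cdot\mathbf n)|\partial_{\mathbf n}w_\pm|^2$. In both cases $\mathcal B_++\mathcal B_-=0$.

Using (3.3) together with $\varpi\ge4M$, $|\varpi'|\le\varpi^2/M$ and $|\varpi''|\le C\varpi^3/M^2$, we obtain
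$$\mathcal Q_\pm\ge(K^{3/2}-CK)\varpi_\pm|\zeta|^2+(4K^4|\nabla H|^4-CK^{7/2})\varpi_\pm^3|w|^2-\frac{C_K}M(\varpi|\zeta|^2+\varpi^3|w|^2).$$
Fix $K$ large, then $M$ large, and add the two inequalities. Since $\psi_\pm\le-\varpi$,
$$\int_0^1\!\!\int_\Omega\varpi^3e^{2\psi_+/\varepsilon}|\varphi|^2\le C\int_0^1\!\!\int_{\omega_0}\varpi^3e^{-2\varpi/\varepsilon}\big(|\varphi|^2+|\varepsilon\nabla\varphi|^2\big).$$
By (3.2), the right side is at most $C\|\varphi\|_{L^2(\omega_1)}^2$. Restrict the left side to $\frac13<t<\frac23$ and use (3.1). ∎

## 4 Carleman estimates, dissipation results and a boundary layer

### 4.1 A Carleman estimate localized in time frequency

Fix $a\in(0,1]$. The value $a=1$ gives the uniform bound, and smaller values give Theorem 1.2(2). Set
$$h=\varepsilon^a,\quad\eta=\sqrt{\tau^2+h},\quad q=\tfrac\varepsilon2\nabla\cdot b+\tfrac\lambda2(h-\varepsilon),\quad\mu=L^{3/2},\quad\tau_0=L^{-1/8},\quad\Lambda=L^{4/5}.$$
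Thus $\langle q\rangle=\lambda h/2$. The FBI transform in time is
$$\mathcal T\phi(t,\tau)=(2\pi\varepsilon)^{-1/2}(\pi\mu\varepsilon)^{-1/4}\int_{\mathbb R}\exp\Big(\frac{i\tau(t-t')}\varepsilon-\frac{(t-t')^2}{2\mu\varepsilon}\Big)\phi(t')\,dt'.$$
It commutes with $\mathcal P$. By Plancherel's theorem,
$$\int_{\mathbb R}|\mathcal T\phi(t,\tau)|^2d\tau=(\pi\mu\varepsilon)^{-1/2}\int_{\mathbb R}e^{-(t-t')^2/\mu\varepsilon}|\phi(t')|^2dt'.\tag{4.1}$$

Weights now depend on $(t,\tau,x)$, where $t=O(L)$ and $|\tau|<2\tau_0$. Each weight comes with a *scale* $\sigma(t,\tau)$ such that $\eta\le\sigma=o(1)$. The symbols $O$ and $o$ are uniform in all variables. We abbreviate
$$\mathcal N=|\zeta|^2+\sigma^2|w|^2,\qquad\mathcal D=|\tau w+b\cdot\zeta|^2,\qquad\mathcal Q_{\mathbf a}=\varepsilon(\nabla\cdot\mathbf a)|w|^2+2\operatorname{Re}(i\bar w\,\mathbf a\cdot\zeta).$$

**Definition 4.1.** A smooth weight $\psi$ is *admissible with exceptional set $E$* if:

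- **(A1)** $\partial_{\mathbf n}\psi=0$, $\ |\partial_t\psi|+\mu^{-1}|\partial_\tau\psi|+\varepsilon|\nabla^2\psi|=o(\sigma)$, $\ \nabla\psi=o(1)$, and $\nabla\psi=O(\sigma)$ on $E$.
- **(A2)** There are a fixed $p(x)>0$, a uniformly bounded $f$, and a real vector field $\mathbf a$ vanishing on $\Gamma$, such that for all $(w,\zeta)$,
$$\mathcal Q+\mathcal Q_{\mathbf a}+C\mathcal D\ge(c-C\mathbf 1_E)\,\mathcal N .$$

We take $\mathbf a=0$ except in Appendix C. We write $[F]_t$ for the $L^2$ norm of $F$ on $(t-1,t+1)\times(-2\tau_0,2\tau_0)\times\Omega$.

**Proposition 4.2.** *Let $\psi$ be admissible on $(t'-1,t''+1)\times(-2\tau_0,2\tau_0)\times\Omega$. Let $U=\mathcal T\phi$, where $\phi\in L^2(\mathbb R;H^2(\Omega))$ satisfies the boundary condition, and put $W=e^{\psi/\varepsilon}U$. For $t'\le t\le t''$,*
$$\begin{aligned}[\sigma W]_t\le C\Big(&[\sigma W]_{t'}+[\sigma W]_{t''}+\|\mathbf 1_{|\tau|\ge\tau_0}\sigma W\|+\varepsilon^{-1/2}\|e^{\psi/\varepsilon}\mathcal PU\|\\&+\|\mathbf 1_Ee^{\psi/\varepsilon}(\sigma|U|+\varepsilon|\nabla U|)\|\Big),\end{aligned}$$
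*where $\|\cdot\|$ is the $L^2$ norm on the domain of $\psi$.*

*Proof.* Put $w=\chi(t,\tau)W$, where $\chi$ is a standard cutoff equal to one on $[t',t'']\times[-\tau_0,\tau_0]$. Let $\mathcal R$ denote the sum in parentheses above. Then $\varepsilon^{-1/2}\|F\|\le C\mathcal R$, because $\sqrt\varepsilon\le\sigma$. Moreover $\mathcal Q_{\mathbf a}=\varepsilon\nabla\cdot(\mathbf a|w|^2)$ has integral zero. Integrating (3.4) in $\tau$ and using (A2), we get
$$c\int\mathcal N+c\varepsilon\|Zw\|^2\le C\mathcal R^2+C\int\mathcal D.\tag{4.2}$$

Let $X=-i\varepsilon\partial_t-\tau$. Differentiating the kernel of $\mathcal T$ gives $(X-\frac\varepsilon\mu\partial_\tau)U=0$. Integration by parts in $\tau$ gives
$$\big\|(X-\tfrac\varepsilon\mu\partial_\tau)w\big\|^2=\|Xw\|^2+\big\|\tfrac\varepsilon\mu\partial_\tau w\big\|^2-\tfrac\varepsilon\mu\|w\|^2 .$$
Up to derivatives of $\chi$, the function on the left equals $-(i\partial_t\psi+\mu^{-1}\partial_\tau\psi)w$. Hence $\|Xw\|\le o(1)\|\sigma w\|+C\mathcal R$. Finally,
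$$\tau w+b\cdot\zeta=-i\varepsilon Zw-Xw-2\nabla\psi\cdot\zeta+\tfrac{i\varepsilon}2(\nabla\cdot v)w .$$
Therefore $\int\mathcal D\le C\varepsilon^2\|Zw\|^2+o(1)\int\mathcal N+C\mathcal R^2$, and the first two terms are absorbed in (4.2). ∎

We record some tools for checking (A2). Call $\psi$ *mild* if its derivatives in $(t,x)$ of orders one to three are $O(\sigma^2)$. If $\psi$ is mild, $p$ and $f$ are fixed functions of $x$, and $g=(f+Dp)/p$, then

$$\frac{\mathcal Q}p=\Sigma(\zeta)-g|\zeta|^2+\Big((D+g)(D\psi-q)+\frac{\varepsilon Df}{2p}\Big)|w|^2+o(1)\mathcal N.\tag{4.3}$$

Put $\xi=\nabla d\cdot\zeta$. In a collar, $|\zeta|^2\le C(|\xi|^2+\tau^2|w|^2+\mathcal D)$. On $\Gamma$, the equation $\mathcal D=0$ means $\mathbf e\cdot\zeta=-\tau mw$. By (2.2) and Young's inequality, for every $\delta'>0$ there is a collar in which

$$\Sigma(\zeta)-g|\zeta|^2+C\mathcal D\ge(2\ell-g-\delta')|\xi|^2-2|\kappa|m|\tau w\xi|-\big((D+g)m^2+\delta'\big)\tau^2|w|^2.\tag{4.4}$$

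In particular, if $2\ell-g\ge c>0$, then in a collar

$$\Sigma(\zeta)-g|\zeta|^2+C\mathcal D\ge c|\zeta|^2-C\tau^2|w|^2.\tag{4.5}$$

The next lemma reduces the construction of weights to a collar.

**Lemma 4.3.** *Suppose that $\psi$ satisfies (A1), and satisfies (A2) in a collar, with $E=\varnothing$. Suppose that on each compact subset of $\Omega$, for small $\varepsilon$, the weight $\psi$ is mild, $f$ is a fixed function of $x$, and $\mathcal Q_{\mathbf a}=o(1)\mathcal N$. Suppose finally that $\sigma$ is nonincreasing in $t\in\mathbb R$, with $\partial_t^j\sigma^2=O(\sigma^2)$ for $j\le3$ and $\partial_\tau\sigma^2=O(\sigma)$.*

*Then there is a function $\tilde\psi$, with $-C\sigma^2\le\tilde\psi\le0$, such that $\psi+\tilde\psi$ is admissible with $E=\{x\in\omega_0\}$.*

*Proof.* Choose $G_0$ so that $\{G\le G_0+1\}$ lies in the collar and avoids $\omega_0$. Subtract from $f$ a large multiple of a nonnegative cutoff that vanishes for $G\le G_0$ and equals one for $G\ge G_0+1$. By (4.3), the left side of (A2) is then at least $c|\zeta|^2-C\sigma^2|w|^2$ on $\{G\ge G_0\}$.

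Let $g=(f+Dp)/p$ for the new $f$, and take
$$\tilde\psi=\sigma^2(t-G,\tau)\,\Xi(G),\qquad\Xi(G)=A(e^{KG}-2)\chi(\delta G).$$
Here $K>\sup|g|$, and $\chi\in C_c^\infty(\mathbb R;[0,1])$ equals one near zero. The function $\tilde\psi$ is mild and vanishes near $\Gamma$. Outside $\omega_0$ we have $D(t-G)=0$, so it changes $\mathcal Q/p$ by
$$\sigma^2(t-G,\tau)(\Xi''+g\Xi')|w|^2+o(1)\mathcal N .$$
The first factor is at most $\sigma^2(t,\tau)$, and it is at least $c\sigma^2(t,\tau)$ when $G\ge G_0$. Also
$$\Xi''+g\Xi'\ge cAe^{KG}\chi(\delta G)-C_A\delta .$$
Choose $A$ large and then $\delta$ small. ∎

### 4.2 Two Carleman weights

The first weight removes the constant $e^{C/\varepsilon}$ of Proposition 3.3.

**Proposition 4.4.** *Let $0<\gamma<2\lambda$, and let $T$ be of order $L$. There is an admissible weight $\psi\le0$ for $0\le t\le T$, with $E=\{x\in\omega_0\}$, such that*
$$\psi\le-L^{1/2}\quad(t\le2\Lambda+1),\qquad\psi\ge-CL\eta^2\quad(t\ge3\Lambda+aL/\gamma-1).$$

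*Proof.* Define $\Psi$ by $\Psi'(t)=\tau_0^2/(1+e^{\gamma(t-3\Lambda)})$ and $\Psi(+\infty)=0$. Then $-\gamma\Psi'\le\Psi''\le0$. Put
$$\psi=\Psi(s_0)+K\eta^2(s_0-2T),\qquad\sigma^2=\Psi'(t)+K\eta^2 .$$
This weight is mild. It satisfies (A1), since $\partial_\tau\psi=O(L\eta)$ and $L/\mu\to0$.

Take $p=1$ and $f=g=2\ell-\delta_1$. By Lemma 2.1,
$$(D+g)D\psi\ge\big(\Psi'(s_0)+K\eta^2\big)\big((2\lambda-\gamma)Q_0^2-\delta_1Q_0-Cd\big).$$
For small $\delta_1>0$, this is at least $c\sigma^2$ in a collar. By (4.3) and (4.5),
$$\mathcal Q+C\mathcal D\ge(c-o(1))\mathcal N-C\eta^2|w|^2$$
there, with $c$ and $C$ independent of $K$. Fix $K$ large and apply Lemma 4.3.

The first bound follows from $\tau_0^2\Lambda\gg L^{1/2}$. The second follows from $|\Psi(s_0)|+\Psi'(t)\le Ch$ for $t\ge3\Lambda+aL/\gamma-1$. ∎

The two decay rates of Remark 1.5 appear as
$$\Theta_+=\tau^2\langle m^2+R^2\rangle+\tfrac\lambda2h,\qquad\Theta_-=\tau^2\langle m^2\rangle+\tfrac\lambda2h .$$
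They satisfy $c\eta^2\le\Theta_-\le\Theta_+\le(1+\mathfrak s)\Theta_-$.

**Proposition 4.5.** *Let $\delta,K>0$ and $t_0=O(L)$. There is an admissible weight $\psi\le-\eta^2$, with $\sigma=\eta$ and $E=\{x\in\omega_0\}$, such that*
$$\psi\le-(KL+1)\eta^2\quad(t\le t_0+1),\qquad\psi\ge-\frac{aL}{2\lambda}(\Theta_++2\delta\eta^2)\quad(t\ge t_0+3\delta L-1).$$

The proof is given in Appendix C.

### 4.3 Dissipation results

**Proposition 4.6.** *Let $t_0=O(L)$ and $\sigma=\eta$.*

1. *For small $\delta>0$ there is an admissible weight $\psi\le-\eta^2$, with $E=\{x\in\omega_0\}$, of the form*
$$\psi=-(\Theta_--\delta\eta^2)\sqrt{1+(t-t_0)^2}+O(\eta^2).$$
2. *For suitable $c_1,K>0$, the following weight is admissible with $E=\varnothing$:*
$$\psi=c_1\tau^2\big(2-\sqrt{1+(t-t_0)^2}\big)-Kh(t-t_0).$$

*Proof.* Both weights will be mild, with $\partial_{\mathbf n}\psi=0$ and $\partial_\tau\psi=O(L\eta)$, so (A1) holds. Take $f=-1$, and let $p$ be a small constant. Then $\mathcal Q=|\zeta|^2-V|w|^2+O(p)\mathcal N$, so it suffices to check (A2) for $|\zeta|^2-V|w|^2$.

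For (1), let the term $O(\eta^2)$ be $(\tau^2m^2+q)^\sharp+\eta^2(\Xi(G)-C)$, with $\Xi$ nonincreasing and zero near $-\infty$. Outside $\omega_0$,
$$V\le\tau^2m^2+\eta^2\big(-\delta+Cd+\Xi'(G)+o(1)\big).$$
In a thin collar we have $(1-c)|\zeta|^2+C\mathcal D\ge(m^2-\delta/2)\tau^2|w|^2$ for some $c>0$, which gives (A2) there. Elsewhere it suffices to take $\Xi'(G)$ sufficiently negative.

For (2), choose $c_1$ so that $\frac12|\zeta|^2+C\mathcal D\ge2c_1\tau^2|w|^2$ on $\overline\Omega$. For large $K$ we have $V\le c_1\tau^2-h$. ∎

### 4.4 Backward uniqueness near the boundary

A controlled solution that vanishes at time $T$ must be very small near $\Gamma$ well before $T$.

**Proposition 4.7.** *Let $T=\varsigma L$, $0<\alpha<\min(\varsigma,1/(2\lambda))$ and $k_1>0$. Let $y$ solve (1.1) with $y_0\in H_0^1(\Omega)$, $\|y_0\|_{L^2}\le1$ and $y(T)=0$. Extend $y$ by zero outside $[0,T]$. Then, for $T-\alpha L\le t\le T$ and $|\tau|\le k_1\sqrt\varepsilon$,*
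$$\|\mathcal Ty(t,\tau)\|_{L^2(d\le3\sqrt\varepsilon)}\le\big(1+\|u\|_{L^2(\omega_T)}\big)\exp\big(-\varepsilon^{-1+2\lambda\alpha+o(1)}\big).$$

*Proof.* Lemma 3.2, Proposition 4.2, (4.3) and (4.5) do not use (H2) or (H3). We apply them with $-b$ in place of $b$, with $h=\varepsilon$ and $q=\frac\varepsilon2\nabla\cdot b$. Then $\mathcal Py=\varepsilon u\mathbf 1_\omega$ for $t>0$. Write $D^-=\partial_t-b\cdot\nabla$.

Fix $\gamma>2\lambda$ with $\gamma\alpha<1$. Put $B=e^{-2\ell^\sharp}$, and let $A>0$ solve $(\gamma-D)A=B$ on $\Gamma$. Set $\varpi(t)=L^{-2}e^{\gamma(t-T)}$, $p=1$ and $f=g=-2\ell-\delta_1$, where $0<\delta_1<\gamma-2\lambda$. Then
$$(D^-+g)D^-(\varpi A)=\varpi\big((\gamma-2\lambda-\delta_1)B+O(d)\big).$$
This is at least $c\varpi$ on a set $\{G\le G_0\}$, which we take disjoint from $\omega$ and inside the collar of (4.5).

Let $\chi$ increase from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$, and put
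$$\psi=\varpi\Big(A-(\max A)\,e^{\gamma(G-G_0)}\chi(G-G_1)\Big)-K\eta^2,\qquad\sigma^2=\varpi+\eta^2 .$$
This weight is mild and satisfies (A1). Since $D^-(\varpi e^{\gamma G})=0$ on $\{G\le G_0\}$, we still have $(D^-+g)D^-\psi\ge c\varpi$ there if $G_1$ is sufficiently negative. By (4.3) and (4.5), for large $K$ the weight is admissible with
$$E=\{G\ge G_0\}\cup\{\varpi\max A\le K\eta^2\}.$$
We have $\psi\le0$ on $E$, and $E$ contains $\{x\in\omega\}$ and $\{|\tau|\ge\tau_0\}$.

Apply Proposition 4.2 with $t'=2$ and $t''=T+2$. The usual energy estimate gives $\|y\|_{L^2(0,T;H^1)}\le\varepsilon^{-C}(1+\|u\|)$. The term at $t''$, and the source created by the jump of $y$ at $t=0$, carry a factor $e^{-c/\mu\varepsilon}$. This factor beats the weight, because $\psi\le CL^{-2}\ll1/\mu$. Near $t'$ we have $\psi\le\varepsilon^{\gamma\varsigma}$. Hence
$$[e^{\psi/\varepsilon}\mathcal Ty]_t\le\varepsilon^{-C}(1+\|u\|)\exp(\varepsilon^{\gamma\varsigma-1}).$$
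For $G\le G_1$, $t\ge T-\alpha L-1$ and $|\tau|\le(k_1+1)\sqrt\varepsilon$, we have $\psi\ge cL^{-2}\varepsilon^{\gamma\alpha}$. Since $\alpha<\varsigma$, this proves the assertion in the $L^2$ sense in $(t,\tau)$, with $\gamma$ in place of $2\lambda$.

The function $e^{\mu\tau^2/2\varepsilon}\mathcal Ty$ is holomorphic in $t-i\mu\tau$. The mean value inequality on discs of radius $\sqrt\varepsilon$ gives the pointwise bound, with a polynomial loss. Finally let $\gamma\downarrow2\lambda$. ∎

### 4.5 A solution concentrated in the boundary layer

Put
$$x(t)=\Phi_t(x_0)+2\sqrt\varepsilon\,\nu(\Phi_t(x_0)),\qquad\phi(t,x)=\big(1-|x-x(t)|^2/\varepsilon\big)_+,\qquad\varphi_0=\phi(0,\cdot)^2 .$$
In this subsection $\varphi$ solves (1.2) with initial value $\varphi_0$, and
$$I(t)=\int_\Omega\varphi(t)\varphi_0\,dx\qquad(t\ge0).$$
We have $0\le I\le1$, since $\varphi$ is nonnegative and its mass does not increase.

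**Lemma 4.8.** *Let $t_*\in P\mathbb N$ satisfy $t_*=\varsigma_0L+O(1)$, with $\varsigma_0>0$.*

1. *$I(t)\ge\varepsilon^C$ for $|t-t_*|\le c\sqrt\varepsilon$.*
2. *For every $\gamma>2\lambda$, we have $\varphi(t,x)\le\exp(C(1+t)-ce^{-\gamma t}/\varepsilon)$ for $x\in\omega$ and $t\ge0$.*
3. *If $\pm\kappa\ge0$ and $A>\varsigma_0\langle m^2\rangle$, then $I(t_*\pm\sqrt\varepsilon\,r)\le Ce^{-r^2/(4AL)}$ for $0\le r\le L^{3/2}$.*

*Proof.* (1) Where $\phi>0$, we have $D\phi=O(1)$ and $\varepsilon\Delta\phi^2=8-16\phi$. Thus $e^{-Ct}\phi^2$ is a subsolution of (1.2) for large $C$, and $\varphi\ge e^{-Ct}\phi^2$. Since $x(t_*)=x(0)$, the bound follows.

(2) Let $\rho_1=F(\rho_*)$, where $F$ is smooth, concave and nondecreasing, equals the identity near zero, and is constant beyond a small value. Then $D\rho_1^2\le\gamma'\rho_1^2$ on $\overline\Omega$ for some $\gamma'<\gamma$. For small $c$ and large $C$, the function $\exp(C(1+t)-ce^{-\gamma t}\rho_1^2/\varepsilon)$ is a supersolution of (1.2). It has zero normal derivative and dominates $\varphi_0$.

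(3) We treat $\kappa\ge0$; the other case is symmetric. Let $X_t$ be the normally reflected diffusion with generator $\varepsilon\Delta+b\cdot\nabla$. For either boundary condition,
$$I(t)\le\sup_{x\in\operatorname{supp}\varphi_0}\mathbb P_x(X_t\in\operatorname{supp}\varphi_0).$$
Fix $t=t_*+\sqrt\varepsilon\,r$.

For small $c$, the function $\exp(C(1+t)-c\rho_1^2/\varepsilon)$ is a Neumann supersolution of $\partial_t-\varepsilon\Delta-b\cdot\nabla$. Indeed, $D\rho_*\ge\lambda\rho_1/2$ where $F'\ne0$, and $0\le F'\le1$. By the strong Markov property, the paths that reach $d=\varepsilon^{1/3}$ and are back in $\operatorname{supp}\varphi_0$ at time $t$ have probability at most $\exp(-c\varepsilon^{-1/3})$.

Until $d$ reaches $\varepsilon^{1/3}$, lift $\vartheta$ continuously along the path. Itô's formula, (2.1) and $\partial_{\mathbf n}\vartheta=0$ give
$$\vartheta(X_s)=s+\int_0^s(\kappa md)(X_{s'})\,ds'+M_s+O(\sqrt\varepsilon),\qquad s\le t,$$
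where $M$ is a martingale with quadratic variation $2\varepsilon\int_0^s|\nabla\vartheta|^2(X_{s'})\,ds'$. Stop also when $|M|=\varepsilon^{1/3}$. By the exponential martingale inequality, this happens before time $t$ with probability at most $2\exp(-c\varepsilon^{-1/3}/L)$.

Before stopping, $\vartheta(X_s)=s+o(1)$. The stopped martingale therefore has quadratic variation at most $2\varepsilon(\varsigma_0\langle m^2\rangle+o(1))L$. An unstopped path with $X_t\in\operatorname{supp}\varphi_0$ has $\vartheta(X_t)=t_*+O(\sqrt\varepsilon)$. Since $\kappa\ge0$, this forces $M_t\le-\sqrt\varepsilon(r-C)$. The same inequality bounds the probability of this event by $Ce^{-r^2/(4AL)}$. The two exceptional probabilities are smaller, because $r^2/L\le L^2$. ∎

The next lemma measures the attenuation between the layer and $\omega$. Put $c_0=1+\|\nabla\cdot b\|_\infty$ and
$$\hat\varphi_k=\int_0^\infty e^{-zt}\varphi(t)\,dt,\qquad z=c_0+ik/\sqrt\varepsilon,\quad k\in\mathbb R .$$
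The maximum principle gives $|\hat\varphi_k|\le1$.

**Lemma 4.9.** *Suppose that $\kappa$ does not change sign. Let $0<A'<\langle m^2+R^2\rangle/(2\lambda)$ and $k_1>0$. For small $\varepsilon$ and $|k|\le k_1$,*
$$\sup_\omega|\hat\varphi_k|\le\varepsilon^{A'k^2}.$$

*Proof.* Put $\beta=k^2\langle m^2+R^2\rangle/\lambda$ and $\tilde d=\min(\max(d,\varepsilon^{1/2-\delta}),\varepsilon^\delta)$, with $\delta>0$ small. We claim that $\tilde d^{\,\beta}|\hat\varphi_k|$ attains its maximum in $\{d\le\varepsilon^{1/2-\delta}\}$. This gives $|\hat\varphi_k|\le\varepsilon^{(1/2-2\delta)\beta}$ on $\omega$, which proves the lemma.

In $\{d>3\sqrt\varepsilon\}$, the function $e^{zt}\hat\varphi_k$ solves (1.2). Hence $(\varepsilon\Delta-b\cdot\nabla)|\hat\varphi_k|^2\ge2|\hat\varphi_k|^2$, and $|\hat\varphi_k|$ has no positive local maximum there. If the claim fails along a sequence $\varepsilon\to0$, there are therefore maximum points $x_\varepsilon$ with $\varepsilon^{1/2-\delta}<d(x_\varepsilon)\le\varepsilon^\delta$. We may assume that $k$ converges and that $x_\varepsilon\to x_\infty\in\Gamma$. Set
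$$v_\varepsilon(t,X)=\frac{e^{zt}\,\hat\varphi_k(\Phi_t(x_\varepsilon)+\sqrt\varepsilon X)}{\hat\varphi_k(x_\varepsilon)} .$$

Below, coefficients are evaluated at $\Phi_t(x_\infty)$. By (2.1), the ratio $d(\Phi_t(x_\varepsilon)+\sqrt\varepsilon X)/d(x_\varepsilon)$ tends to $\exp\int_0^t\ell$, locally uniformly. Maximality then makes $v_\varepsilon$ locally bounded. By interior parabolic estimates, a subsequence converges with its derivatives to a function $v$ on $\mathbb R\times\mathbb R^2$ such that
$$\partial_tv+(BX)\cdot\nabla v+(\nabla\cdot b)v=\Delta v,\qquad v(0,0)=1,\qquad|v|\le Ce^{(c_0-\lambda\beta)t}\quad(t\le0).$$
Here $B(t)$ is the Jacobian matrix of $b$. We also have $\partial_tv_\varepsilon=zv_\varepsilon+\varepsilon^{-1/2}b(\Phi_t(x_\varepsilon))\cdot\nabla v_\varepsilon$. Multiplying by $\sqrt\varepsilon$ and passing to the limit gives $b\cdot\nabla v=-ikv$.

Since $\kappa$ keeps its sign, one of the functions $\xi_*=\pm R$ solves $(D+\ell)\xi_*=-\kappa m$. Put $\mathbf j=m\mathbf e+\xi_*\nu$, so that $\mathbf j\cdot b=1$. Differentiating (2.1) gives $\mathbf j'+B^{\mathsf T}\mathbf j=0$ and $\nu'+B^{\mathsf T}\nu=\ell\nu$. With $J(t)=\exp\int_t^0\ell$, we can thus write $v=e^{-ik\mathbf j\cdot X}\,\tilde v(t,J\,\nu\cdot X)$, where $\tilde v(t,r)$ solves
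$$\partial_t\tilde v=J^2\partial_r^2\tilde v-2ik\xi_*J\,\partial_r\tilde v-\big(k^2(m^2+R^2)+\nabla\cdot b\big)\tilde v .$$

Bounded solutions of this equation evolve from time $t<0$ to time $0$ by convolution with a complex Gaussian. Its $L^1$ norm is
$$\exp\Bigg(\frac{k^2\big(\int_t^0J\xi_*\big)^2}{\int_t^0J^2}-\int_t^0\big(k^2(m^2+R^2)+\nabla\cdot b\big)\Bigg).$$
The quotient is bounded as $t\to-\infty$, since $J$ is comparable to $e^{\lambda|t|}$. Consequently
$$1=|\tilde v(0,0)|\le Ce^{(\lambda\beta+\lambda)t}e^{(c_0-\lambda\beta)t}.$$
The right side tends to zero as $t\to-\infty$, a contradiction. ∎

## 5 Conclusions

Under (H1)–(H3), the failure of the flushing condition on the boundary delays uniform null controllability to a time of order $\log(1/\varepsilon)$. If the shear keeps its sign, the exact coefficient is $(2+\mathfrak s)/(2\lambda)$, for both Neumann and Dirichlet conditions. This covers the tangential example of [6].

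When the shear changes sign, we have only placed the threshold in $[1/\lambda,T_*]$. We have not decided whether the cost is bounded at $\varsigma=T_*$. Boundary stagnation points and higher dimensions also remain open.

## Appendix A

**Proof of Theorem 1.2.** Fix $a\in(0,1]$, $0<\gamma<2\lambda$ and $\varrho>1+\mathfrak s$. Choose $\delta>0$ so small that
$$\varrho(\Theta_--\delta\eta^2)-(\Theta_++2\delta\eta^2)\ge c\eta^2.\tag{A.1}$$
Define the times
$$t_1=2\Lambda,\qquad t_2=3\Lambda+\frac{aL}\gamma,\qquad t_3=t_2+3\delta L,\qquad t_4=t_3+\frac{\varrho aL}{2\lambda},$$
$$t_5=t_4+A,\qquad t_6=t_4+\Lambda,\qquad T=t_6+\Lambda,$$
where the constant $A$ is chosen in Step 4.

Let $\varphi$ solve (1.2) with $\|\varphi\|_{L^2(\omega_T)}=1$. The function $\tilde\varphi=e^{-\lambda(h-\varepsilon)t/2\varepsilon}\varphi$ solves $\mathcal P\tilde\varphi=0$, and it also satisfies (3.1). Set
$$U=\mathcal T(\mathbf 1_{[\Lambda,T-1]}\tilde\varphi),\qquad Y=[U]_{t_6}.$$
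We call a quantity *negligible* if it is $O(e^{-n/\varepsilon})$ for every $n$.

**Step 1. The error terms.** Let $\mathcal A$ be the generator of the analytic semigroup that propagates $\tilde\varphi$. For $\operatorname{Re}z>0$ and $\phi$ in its domain,
$$\begin{aligned}\operatorname{Re}\big(z(\mathcal A\phi,\phi)\big)&\le\operatorname{Re}z\,\big(C\|\phi\|^2-\varepsilon\|\nabla\phi\|^2\big)+C|\operatorname{Im}z|\,\|\phi\|\,\|\nabla\phi\|\\&\le C\Big(\operatorname{Re}z+\frac{(\operatorname{Im}z)^2}{\varepsilon\operatorname{Re}z}\Big)\|\phi\|^2 .\end{aligned}$$
Together with Proposition 3.3, this gives $\|\tilde\varphi(z)\|\le e^{C/\varepsilon}$ for $\Lambda\le\operatorname{Re}z\le T$ and $|\operatorname{Im}z|\le L^{1/4}$.

Let $t\in[t_1-1,t_6+1]$. The source $\mathcal PU$ comes from the two endpoints of $[\Lambda,T-1]$. It is negligible, because $\Lambda^2/\mu\to\infty$.

For $|\tau|\ge\tau_0$, move the contour in the definition of $U$ to $\operatorname{Im}t'=-L^{1/4}\operatorname{sgn}\tau$. The horizontal and vertical sides give
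$$\|U(t,\tau)\|_{L^2(\Omega)}\le e^{(C-|\tau|L^{1/4})/\varepsilon}+|\tau|^{-1}e^{(C-\Lambda^2/(3\mu))/\varepsilon}.$$
Thus the $L^2$ norm of $U$ over $|\tau|\ge\tau_0$ is negligible.

By (4.1) and (3.2), the norms of $U$ and $\sqrt\varepsilon\,\nabla U$ in $L^2(\mathbb R^2\times\omega_0)$ are bounded. Also $1\le\eta/\sqrt\varepsilon\le e^{\eta^2/\varepsilon}$. Now let $\psi\le1$ be admissible, with $\sigma=\eta$, $E\subset\{x\in\omega_0\}$ and $\psi\le-\eta^2$ on $E$. Proposition 4.2 yields, for $t_1\le t'\le t\le t_6$,
$$[e^{\psi/\varepsilon}U]_t\le C\Big(1+[e^{(\psi+\eta^2)/\varepsilon}U]_{t'}+[e^{(\psi+\eta^2)/\varepsilon}U]_{t_6}\Big).\tag{A.2}$$

**Step 2. The two Carleman weights.** Apply Proposition 4.2 on $[t_1,t_6]$ with the weight of Proposition 4.4. The term at $t_1$ is negligible, and $\sqrt\varepsilon\le\sigma\le1$. Powers of $\varepsilon$ can be absorbed because $e^{-L\eta^2/\varepsilon}\le\varepsilon$. So for some constant $K$,
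$$[e^{-KL\eta^2/\varepsilon}U]_{t_2}\le1+Y .$$
Next use (A.2) with $t'=t_2$ and the weight of Proposition 4.5, for this $K$ and $t_0=t_2$. We obtain
$$\Big[\exp\Big(-\frac{aL(\Theta_++2\delta\eta^2)}{2\lambda\varepsilon}\Big)U\Big]_{t_3}\le C(1+Y).\tag{A.3}$$

**Step 3. Dissipation at the boundary rate.** Use (A.2) with $t'=t_3$ and the weight of Proposition 4.6(1), for $t_0=t_4$. By (A.1) and (A.3), the term at $t_3$ is at most $Ce^{-cLh/\varepsilon}(1+Y)$. The term at $t_6$ is at most $e^{-c\Lambda h/\varepsilon}Y$. Hence, for some constant $C_1$,
$$[e^{-C_1\eta^2/\varepsilon}U]_{t_4}\le C(1+e^{-c\Lambda h/\varepsilon}Y).$$

**Step 4. Removal of the last weight.** Use (A.2) with $t'=t_4$ and the weight of Proposition 4.6(2), for $t_0=t_5$. If $A$ is large, then $\psi+\eta^2\le-C_1\eta^2+Ch$ within distance one of $t_4$. Within distance one of $t_5$ we have $\psi\ge-Ch$, and within distance one of $t_6$ we have $\psi+\eta^2\le-c\Lambda h$. Therefore
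$$[U]_{t_5}\le Ce^{Ch/\varepsilon}(1+e^{-c\Lambda h/\varepsilon}Y).\tag{A.4}$$

**Step 5. Conclusion.** By (4.1), (3.1) and Step 1,
$$\|\tilde\varphi(t_5+1)\|\le C(1+[U]_{t_5}),\qquad Y\le C(1+\|\tilde\varphi(t_5+1)\|).$$
In the second inequality, times before $t_5+1$ make a negligible contribution. Since $\Lambda\to\infty$ and $h\ge\varepsilon$, the term containing $Y$ in (A.4) can be absorbed. A last use of (3.1) gives $\|\tilde\varphi(T)\|\le Ce^{Ch/\varepsilon}$, that is,
$$\mathcal K(\varepsilon,T)\le C\exp\Big(\frac{Ch}\varepsilon+\frac{\lambda(h-\varepsilon)T}{2\varepsilon}\Big).$$

If $\varsigma>aT_*$, we can choose $\gamma$, $\varrho$ and $\delta$ so that $T\le\varsigma L$ for small $\varepsilon$. Since the cost is nonincreasing in time, the choice $a=1$ proves (1). Taking $a<\varsigma/T_*$ close to $\varsigma/T_*$ proves (2). ∎

## Appendix B

**Proof of Theorem 1.3.** Let $T=\varsigma L$, and let $\varphi_0$, $\varphi$ and $I$ be as in Section 4.5. Drive $y_0=\varphi_0$ to zero with a control of norm at most $\mathcal K=\mathcal K(\varepsilon,T)$. Extend $y$ and $u$ by zero after time $T$. By duality, for $t\ge0$,
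$$\int_\Omega y(t)\varphi_0=I(t)+I_u(t),\qquad I_u(t)=\int_0^t\!\!\int_\omega u(t')\varphi(t-t')\,dx\,dt'.\tag{B.1}$$
All three functions are extended by zero to $t<0$. For $\alpha$ as in Proposition 4.7, let $t_*$ be the first multiple of $P$ after $T-\alpha L$.

**Step 1. Proof of (1).** Take $\alpha=\varsigma/2$, and apply $\mathcal T$ to (B.1) at $(t_*,0)$. Lemma 4.8(1) gives $\mathcal TI(t_*,0)\ge\varepsilon^C$.

Each of the other two terms is at most $(1+\mathcal K)\exp(-\varepsilon^{-1+\lambda\varsigma+o(1)})$. For the left side of (B.1), this is Proposition 4.7. For $I_u$, use Lemma 4.8(2) at times up to $t_*+1$, and the Gaussian factor, which is at most $e^{-c/\mu\varepsilon}$, at later times. This proves (1).

**Step 2. Consequence of a polynomial cost.** For (2), we may assume by monotonicity that $1/(2\lambda)<\varsigma<T_*$. Choose $\alpha<1/(2\lambda)$ and constants $A,A'$ with
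$$(\varsigma-\alpha)\langle m^2\rangle<A<A'<\frac{\langle m^2+R^2\rangle}{2\lambda}.$$
Suppose that $\mathcal K\le\varepsilon^{-n}$ along a sequence $\varepsilon\to0$. Fix $k_1>1$. In the rest of the proof $C$ does not depend on $k_1$, although the required smallness of $\varepsilon$ does.

At $z=c_0+ik'/\sqrt\varepsilon$, the Laplace transform of $I_u$ is bounded by $C\mathcal K\sup_\omega|\hat\varphi_{k'}|$. A Gaussian integral gives
$$\big|\mathcal T(e^{z\,\cdot})(t_*,k\sqrt\varepsilon)\big|\le\varepsilon^{-C}e^{-\mu(k-k')^2/2}.$$
Insert these bounds in the Laplace inversion formula. Since $\mu\gg L$, values of $k'$ outside any fixed neighborhood of $k$ contribute less than any power of $\varepsilon$. For the other values we use Lemma 4.9. Together with (B.1) and Proposition 4.7, this gives
$$|\mathcal TI(t_*,k\sqrt\varepsilon)|\le\varepsilon^{-C+A'k^2},\qquad-k_1\le k\le k_1.\tag{B.2}$$

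**Step 3. The uncertainty principle.** Choose the sign for which $\pm\kappa\ge0$, and define the subharmonic function
$$H(k)=\frac1L\log\bigg|\int_{|r|\le L^{3/2}}e^{-ikr-r^2/2\mu}\,I(t_*\pm\sqrt\varepsilon\,r)\,dr\bigg|,\qquad k\in\mathbb C .$$
For real $k$, the omitted part of the integral is smaller than any power of $\varepsilon$. Hence (B.2), Lemma 4.8(3) and Lemma 4.8(1) give, respectively,
$$H(k)\le C-A'k^2\quad(0\le k\le k_1),\qquad H(k)\le C+A(\operatorname{Im}k)^2\quad(\operatorname{Im}k\ge0),\qquad H(i)\ge-C .$$

Let $B>0$. Since $A<A'$, there is $\theta\in(\pi/3,\pi/2)$ with
$$A+A'\cos2\theta+B\sin2\theta\le0 .$$
Consider the subharmonic function $H-C+A'\operatorname{Re}(k^2)+B\operatorname{Im}(k^2)$ on the sector $0\le\arg k\le\theta$, $|k|\le k_1$. It is nonpositive on the two straight sides, and at most $(A+A'+B)k_1^2$ on the arc. Seen from $|k|\le1$, the arc has harmonic measure $O(k_1^{-\pi/\theta})$, and $\pi/\theta>2$. For large $k_1$, the function is therefore at most $1$ on the part of the sector where $|k|\le1$.

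It follows that $H\le C-cB$ on the fixed disc $|k-\frac12e^{i\pi/4}|\le\frac1{10}$. Apply the two-constants theorem in the half-disc $\{|k|<2,\ \operatorname{Im}k>0\}$ with this disc removed. It gives $H(i)\le C-c'B$, with $C$ and $c'>0$ independent of $B$.

Choose $B$ large, then $k_1$ large, then $\varepsilon$ small. This contradicts $H(i)\ge-C$. ∎

## Appendix C

**Proof of Proposition 4.5.** The weight is logarithmic in the distance to $\Gamma$, except in a thin layer where it is a smoothed cone.

**Step 1. Construction of the weight.** Choose a smooth function $k>|\kappa|m$ on $\Gamma$, so close to $|\kappa|m$ that the solution $R_\delta>0$ of $(D+\ell)R_\delta=k$ satisfies $\langle R_\delta^2\rangle\le\langle R^2\rangle+\delta$. Put $g=2\ell-k/R_\delta=\ell-D\log R_\delta$. Then on $\Gamma$
$$\langle g\rangle=\lambda,\qquad2\ell-g=k/R_\delta,\qquad(D+g)R_\delta^2=kR_\delta.\tag{C.1}$$
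Let $p,Q,s,\rho$ be given by Lemma 2.1, and extend $g$ to $\overline\Omega$ as $(1+Dp)/p$. On $\Gamma$ define
$$\Theta=\tau^2(m^2+R_\delta^2)+q+\delta hQ,\qquad\text{so that}\qquad0<\langle\Theta\rangle\le\Theta_++\delta\eta^2 .$$

Set
$$N=\log L,\qquad z=\frac\rho{N^2\eta},\qquad r=\sqrt{\rho_0^2+\varepsilon}.$$
Then $N\to\infty$, while $N^j\eta\to0$ and $N^j/L\to0$ for every $j$. We need three profiles:

- $\chi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$.
- $j(z)=z^{-1/2}(1-\chi(z+1))$. It vanishes for $z\le1$, equals $z^{-1/2}$ for $z\ge2$, and satisfies $zj'\ge-j/2$.
- $\Psi$ is smooth and nondecreasing, equal to $-K$ on $(-\infty,\delta]$ and to $0$ on $[2\delta,\infty)$.

With a constant $M$ to be fixed in Step 4, put $\psi=\psi_1+\psi_2+\psi_3+\psi_4-N^4\eta^2$, where
$$\psi_1=\frac{\langle\Theta\rangle}{2\lambda}\log(\rho^2+N^4\eta^2)+(\Theta-\langle\Theta\rangle Q)^\sharp,\qquad\psi_2=\eta^2L\,\Psi\Big(\frac{s-t_0}L\Big),$$
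$$\psi_3=N\eta\,\chi(z)\,r,\qquad\psi_4=MN^3\eta^2\int_0^z\frac{j(z')}{z'}\,dz' .$$

We have $0\le\psi_3+\psi_4\le CN^3\eta^2$ and
$$-\frac{aL}{2\lambda}\langle\Theta\rangle-C\eta^2\le\psi_1\le C\eta^2 .$$
These bounds give the three inequalities of the proposition, also after the correction of Lemma 4.3. Condition (A1) holds because $\partial_{\mathbf n}\psi=0$ and
$$\partial_t\psi=O(\eta^2),\qquad\partial_\tau\psi=O(L\eta),\qquad\nabla\psi=O(N\eta),\qquad\varepsilon\nabla^2\psi=O(N\eta^2).$$

Let $g_1=2\ell-\delta_1$, with $0<\delta_1<\min_\Gamma\min(k/R_\delta,\lambda Q_0)$. We use the function $p$ above and
$$f=1+p\,\chi(z)(g_1-g),\qquad\tilde g=\frac{f+Dp}p=g+\chi(z)(g_1-g).$$
In a collar, $g\le\tilde g\le g_1$. Put $\beta=N\eta\rho_0/r$, and denote by primes its derivatives with respect to $\rho_0$. Then $\beta'=N\eta\varepsilon/r^3$. Since $\varepsilon\le\eta r$ and $\varepsilon\le r^2$,
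$$\varepsilon|\beta''|\le\frac3N\beta\beta',\qquad\varepsilon\beta'\le N\eta^2,\qquad\beta^2+\varepsilon\beta'^2\ge cN^2\eta^2.\tag{C.2}$$
Take $\mathbf a=\delta_2\beta\beta'\nabla\rho_0$, where $\delta_2>0$ is fixed in Step 5. For $z\ge1$ we have $\beta'\le CN^{-5}$, so $\mathcal Q_{\mathbf a}=o(1)\mathcal N$ there.

For $n=1,2,3$, direct differentiation gives
$$|\nabla^n(\psi_1+\psi_2)|\le\frac{C\eta^2}{(\rho+N^2\eta)^n},\qquad|\nabla^n(\psi_3+\psi_4)|\le\frac{CN^3\eta^2}{z^{1/2}\rho^n}\quad(z\ge1).\tag{C.3}$$
Since $b$ is tangent to $\Gamma$, the same bounds hold after applying $D$. In particular, $\psi$ is mild on compact subsets of $\Omega$. By Lemma 4.3, it remains to prove (A2) in a collar.

**Step 2. The terms linear in the weight.** By Lemma 2.1,
$$D\psi_1=\Theta-\frac{\langle\Theta\rangle Q}{1+z^2}+O(\eta^2d).$$
The functions $D(\psi_1+\psi_2)$ and $D^2(\psi_1+\psi_2)$ are $O(\eta^2)$. Using (C.1), $(D+g)Q=\lambda Q^2$ and $\Psi'\ge0$, we find in a collar
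$$(D+g)(D\psi_1+D\psi_2-q)\ge\tau^2\big((D+g)m^2+kR_\delta\big)+\delta\lambda hQ^2-C\eta^2\Big(\frac1{1+z^2}+d+\frac1L\Big).\tag{C.4}$$

Next, $D\psi_4=MN^3\eta^2j(z)D\log\rho\ge0$. From $\tilde g\ge g$ and $zj'\ge-j/2$ we get
$$(D+\tilde g)D\psi_4\ge MN^3\eta^2j(z)\big(\tfrac12\lambda^2Q^2-Cd\big)\ge cMN^3\eta^2j(z).\tag{C.5}$$

For $z\le2$ we have $D\psi_3=\rho_0\beta\,D\log\rho_0$ and $D(\rho_0\beta)\ge0$. Hence
$$(D+g_1)D\psi_3\ge\lambda\rho_0\beta\,(2\lambda Q_0^2-\delta_1Q_0-Cd)\ge c\rho_0\beta\qquad(z\le2).\tag{C.6}$$

Finally, by (3.3) and (C.3), formula (4.3) holds for $z\ge1$ with $\tilde g$ in place of $g$, up to an additional error $O(N^2\eta^2z^{-3})|w|^2$.

**Step 3. The region $z\ge3$.** Here $f=1$, $\tilde g=g$ and $\psi_3=0$. In particular the term $\varepsilon Df$ in (4.3) vanishes; this is the purpose of the multiplier $p$. The right side of (C.5) dominates both the error $N^2\eta^2z^{-3}$ and the term $\eta^2/(1+z^2)$ in (C.4). By (4.4), (C.1) and (C.4), for any $\delta'>0$ we have, in a sufficiently thin collar,
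$$\frac{\mathcal Q}p+C\mathcal D\ge\frac k{R_\delta}|\xi|^2-2|\kappa|m|\tau w\xi|+kR_\delta\tau^2|w|^2+\delta\lambda hQ^2|w|^2-\delta'\mathcal N .$$
Since $k^2>\kappa^2m^2$, the first three terms form a positive definite form in $(|\xi|,|\tau w|)$. Taking $\delta'$ small proves (A2) in this region.

**Step 4. The region $1\le z\le3$.** For $z\le2$, (C.5) and (C.6) give
$$(D+\tilde g)D(\psi_3+\psi_4)\ge cN^3\eta^2 .$$
For $2\le z\le3$, the contribution of $\psi_3$ is $O(N^3\eta^2)$, independently of $M$. The same lower bound therefore holds once $M$ is fixed large enough. By (4.5), the other terms of $\mathcal Q/p+C\mathcal D$ are at least $c|\zeta|^2-CN^2\eta^2|w|^2$. This proves (A2) in this region.

**Step 5. The region $z\le1$.** Here $\tilde g=g_1$, $\psi_4=0$ and $d=o(1)$. Put $\xi_0=\nabla\rho_0\cdot\zeta$. By (C.2) and (C.3),
$$\nabla\psi=\beta\nabla\rho_0+O(\eta/N^2),\qquad\nabla^2\psi=\beta'\,\nabla\rho_0\otimes\nabla\rho_0+O(N^{-4}),$$
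$$\varepsilon\nabla\Delta\psi=\varepsilon\beta''|\nabla\rho_0|^2\nabla\rho_0+o(\eta).$$

The function $\nabla\rho_0\cdot\nabla(\psi_1+\psi_2)$ vanishes on $\Gamma$ and has gradient $O(N^{-4})$. It is therefore $O(\rho_0N^{-4})$, which is $o(\beta)$ because $\beta\ge c\rho_0/N$. Consequently
$$4\nabla^2\psi(\zeta)+4\nabla^2\psi(\nabla\psi)|w|^2\ge c\beta'\big(|\xi_0|^2+\beta^2|w|^2\big)-o(1)\mathcal N.\tag{C.7}$$

We have $D\beta\ge0$, $D\beta=O(N\eta)$ and $|\nabla\rho_0|^2=Q_0+O(d)$. The terms quadratic in $\nabla\psi$ thus satisfy
$$2D|\nabla\psi|^2+\Sigma(\nabla\psi)+g_1|\nabla\psi|^2\ge\beta^2\big(2(D+2\ell)Q_0-\delta_1Q_0-o(1)\big)-C\eta^2\ge c\beta^2-C\eta^2.\tag{C.8}$$

By (C.2), the term of $\mathcal Q$ containing $\nabla\Delta\psi$ is bounded by $CN^{-1}\beta\beta'|\xi_0w|+o(1)\mathcal N$. Its first part is absorbed by (C.7). Also by (C.2),
$$\mathcal Q_{\mathbf a}\ge c\delta_2\varepsilon\beta'^2|w|^2-C\delta_2\beta'\big(|\xi_0|^2+\beta^2|w|^2\big)-o(1)\mathcal N .$$
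Fix $\delta_2$ so small that (C.7) absorbs the middle term as well.

Combining (3.3), (4.5) and (C.6)–(C.8), we obtain
$$\mathcal Q+\mathcal Q_{\mathbf a}+C\mathcal D\ge c|\zeta|^2+\big(c(\beta^2+\varepsilon\beta'^2)-C\eta^2\big)|w|^2 .$$
By the last inequality of (C.2), the coefficient of $|w|^2$ is at least $(cN^2-C)\eta^2$, which exceeds $\eta^2$ for small $\varepsilon$. Thus (A2) holds in the whole collar, and Lemma 4.3 completes the proof. ∎

## References

1. J. A. Bárcena-Petisco, Cost of null controllability for parabolic equations with vanishing diffusivity and a transport term. *ESAIM Control Optim. Calc. Var.* 27 (2021), 106.
2. C. Bardos, L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.* 50 (1973), 10–25.
3. N. Burq, M. Zworski, Geometric control in the presence of a black box. *J. Amer. Math. Soc.* 17 (2004), 443–471.
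4. J.-M. Coron, S. Guerrero, Singular optimal control: a linear 1-D parabolic–hyperbolic example. *Asymptot. Anal.* 44 (2005), 237–257.
5. F. Et-tahri, J. A. Bárcena-Petisco, I. Boutaayamou, L. Maniar, Asymptotic behavior of null controllability cost for parabolic equations with vanishing diffusivity under Robin and Neumann boundary conditions. *ESAIM Control Optim. Calc. Var.* 30 (2024), 74.
6. F. Et-tahri, J. A. Bárcena-Petisco, I. Boutaayamou, L. Maniar, On uniform null controllability of transport-diffusion equations with vanishing viscosity limit. arXiv:2412.16660 (2024).
7. A. V. Fursikov, O. Yu. Imanuvilov, *Controllability of Evolution Equations*. Lecture Notes Series 34, Seoul National University, 1996.
8. O. Glass, A complex-analytic approach to the problem of uniform controllability of a transport equation in the vanishing viscosity limit. *J. Funct. Anal.* 258 (2010), 852–868.
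9. S. Guerrero, G. Lebeau, Singular optimal control for a transport-diffusion equation. *Comm. Partial Differential Equations* 32 (2007), 1813–1836.
10. K. Koike, V. Laheurte, Uniform null-controllability times for the Coron–Guerrero problems are $2$ and $2+2\sqrt2$. arXiv:2609.35355 (2026).
11. C. Laurent, M. Léautaud, On uniform observability of gradient flows in the vanishing viscosity limit. *J. Éc. polytech. Math.* 8 (2021), 439–506.
12. C. Laurent, M. Léautaud, On uniform controllability of 1D transport equations in the vanishing viscosity limit. *C. R. Math.* 361 (2023), 265–312.
13. P. Lissy, Explicit lower bounds for the cost of fast controls for some 1-D parabolic or dispersive equations, and a new lower bound concerning the uniform controllability of the 1-D transport–diffusion equation. *J. Differential Equations* 259 (2015), 5331–5352.
14. A. Martinez, *An Introduction to Semiclassical and Microlocal Analysis*. Springer, 2002.
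15. F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5 (1994), 663–717.
16. L. Robbiano, C. Zuily, Uniqueness in the Cauchy problem for operators with partially holomorphic coefficients. *Invent. Math.* 131 (1998), 493–539.
17. D. Tataru, Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. *Comm. Partial Differential Equations* 20 (1995), 855–884.
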